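# Testing area laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A state on a chain of $n$ sites obeys an area law if its entanglement entropy is at most $S$ across every cut. For the Rényi entropy of order $\alpha=0$, these are the matrix product states. Soleimanifar and Wright showed that they can be tested with $O(n)$ copies when $S$ and the distance parameter $\delta$ are fixed. We determine how far polynomial testability extends to other orders, for fixed $S>0$ and sufficiently small fixed $\delta$.

It fails for the von Neumann entropy, $\alpha=1$, where the copy complexity on $n$ qubits is $2^{\Theta(\sqrt n)}$. Polynomially many copies cannot even distinguish states of entropy at most $1$ from states far from having entropy at most $n/\log^3 n$. Every other fixed finite order can be tested with polynomially many copies, where distance is measured to area-law states of unrestricted local dimension.

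The exponent of $n$ diverges on both sides of $\alpha=1$. On qubits, it is exactly $(1+\alpha)/(1-\alpha)$ for $0<\alpha<1$. For $1<\alpha<2$ it lies between $1/(\alpha-1)$ and $2/(\alpha-1)$, and it equals the latter when $S=\alpha/(\alpha-1)$.

## 1 Introduction

Our subject is the one-dimensional area law, regarded as a property of an unknown pure state. For a probability vector $\lambda$, let $H_\alpha(\lambda)=\frac1{1-\alpha}\log\sum_i\lambda_i^\alpha$. Logarithms are in base $2$. The entropy $H_0$ is the logarithm of the support size, and $H_1$ is the Shannon entropy.

**Definition 1 (Area-law states).** Let $|\psi\rangle\in\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_n}$, with $n\ge2$. Its *spectrum at cut $k$*, denoted $\lambda^{(k)}$, is the decreasing list of eigenvalues of the reduced state $\psi_{1,\dots,k}$. The set $\mathsf{AL}_\alpha(S)$ consists of the $n$-site states, of any finite local dimensions, with $H_\alpha(\lambda^{(k)})\le S$ for all $1\le k<n$.

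These sets grow with $\alpha$. The smallest, $\mathsf{AL}_0(\log r)$, is the set $\mathsf{MPS}(r)$ of open-boundary matrix product states (MPS) of bond dimension $r$. An area law of order $\alpha<1$ guarantees an MPS approximation of polynomial bond dimension [VC06]. The case $\alpha=1$ is the area law in its usual sense, which Hastings established for unique gapped ground states [Has07].

**Definition 2 (Distance to the area law).** Using the inclusions $\mathbb C^2\subset\mathbb C^3\subset\cdots$ at each site, we call $|\psi\rangle$ *$\delta$-far* from $\mathsf{AL}_\alpha(S)$ if
$$\mathrm D_{\rm tr}(\psi,\phi)=\sqrt{1-|\langle\psi|\phi\rangle|^2}\ge\delta\qquad\text{for all }|\phi\rangle\in\mathsf{AL}_\alpha(S).$$

One could instead require $\phi$ to have the same local dimensions as $\psi$. For MPS the two conventions agree. All our lower bounds hold under both, as do the upper bounds in Theorems 4 and 6. The upper bounds in Theorems 5 and 7 use the larger sites.

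**Definition 3 (Area-law tester).** A *tester* for $\mathsf{AL}_\alpha(S)$ measures $|\psi\rangle^{\otimes m}$. It must accept with probability at least $2/3$ when $\psi\in\mathsf{AL}_\alpha(S)$, and with probability at most $1/3$ when $\psi$ is $\delta$-far from this set. We write $m_\alpha(n,S,\delta)$ for the least possible $m$ when the input consists of $n$ qubits.

The case $\alpha=0$ has been studied in several works. Soleimanifar and Wright [SW22] tested $\mathsf{MPS}(r)$ with $O(nr^2/\delta^2)$ copies, whatever the local dimensions, and proved a lower bound of $\Omega(\sqrt n/\delta^2)$ for $r\ge2$. Further lower bounds appeared in [ABF+24, CWZ24]. Lovitz and Lowe [LL24] showed that the upper bound is nearly optimal for one-sided error when $r\ge2+\log n$. Wang [Wan26] obtained the same conclusion for two-sided error when $\Omega(\log n)\le r\le\exp(O(\sqrt n/\delta))$.

This leaves little room to reduce the number of copies at large bond dimension. We ask instead whether the class can be enlarged, from bounded rank to bounded entropy. We know of no earlier work on this testing problem.

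A related literature concerns estimating the entropy of one mixed state, for which nearly tight bounds are now known [CLW25, FOW26, Wan26]. Those bounds do not determine the complexity here. With only one cut, every area law above is testable with a number of copies depending only on $\alpha$, $S$ and $\delta$ (take $n=2$ in Theorem 5). All of the hardness comes from small violations spread over many cuts.

### 1.1 The von Neumann area law

Our first result settles the usual area law up to a constant in the exponent.

**Theorem 4 (Copy complexity at $\alpha=1$).** For every $S_0>0$ there is $c>0$ such that, for $\delta\le1/\sqrt2$ and $S_0\le S\le c\delta^2n$,
$$m_1(n,S,\delta)=2^{\Theta(\sqrt{nS}/\delta)}.$$
Moreover, if $S\le S'\le c\delta^2n$, then distinguishing $n$-qubit states in $\mathsf{AL}_1(S)$ from those $\delta$-far from $\mathsf{AL}_1(S')$ requires $2^{\Omega(S\sqrt{n/S'}/\delta)}$ copies. The implied constants depend only on $S_0$.

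For $S=1$ and constant $\delta$, the second bound is superpolynomial whenever $S'=o(n/\log^2n)$. Thus polynomially many copies do not separate a strict area law from entanglement within polylogarithmic factors of a volume law.

The hard states are tensor products of blocks, each close to a product state. Such chains are used in the lower bound of [SW22]. Earlier, Schuch, Wolf, Verstraete and Cirac [SWVC08] used them to construct area-law states whose MPS approximations need bond dimension $2^{\Omega(n^{1/3})}$. We hide the entropy of each block with the subset phase states of Aaronson et al. [ABF+24]. The upper bound is a covering argument and is not time-efficient.

### 1.2 Rényi area laws

In the remaining theorems, $\alpha$ and $S$ are fixed, and implied constants may depend on them. We put
$$M=n/\delta^2,$$
and tildes hide powers of $\log M$. Lower bounds are for sufficiently large $n$.

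The MPS tester of [SW22] is based on performing weak Schur sampling at all cuts at once. With different postprocessing, the same measurement tests every finite order.

**Theorem 5 (A dimension-independent tester).** Fix $0<\alpha<\infty$ and $S>0$. On sites of arbitrary dimension, $\mathsf{AL}_\alpha(S)$ can be tested with
$$\widetilde O\big(M^{2/|1-\alpha|}+M^2\big)\text{ copies if }\alpha\ne1,\qquad 2^{O(M)}\text{ copies if }\alpha=1.$$
For $\alpha=1$ and $\delta\le1/\sqrt2$, every dimension-independent tester needs $2^{\Omega(M)}$ copies.

So the von Neumann entropy is the only finite order that requires superpolynomially many copies. The main step is Lemma 18, which changes the spectra at all cuts to prescribed values while moving the state only slightly. It takes the place of the truncation lemma used for MPS.

On qubits we can identify the exponent on both sides of $\alpha=1$.

**Theorem 6 (Copy complexity below $\alpha=1$).** Fix $0<\alpha<1$ and $S>0$. For $1/n\le\delta\le1/\sqrt2$,
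$$m_\alpha(n,S,\delta)=\widetilde\Theta\big(M^{(1+\alpha)/(1-\alpha)}\big).$$

**Theorem 7 (Copy complexity above $\alpha=1$).** Fix $1<\alpha<2$ and $S>0$. There is $\delta_0>0$ such that, for $1/n\le\delta\le\delta_0$,
$$\widetilde\Omega\big(M^{1/(\alpha-1)}\big)\le m_\alpha(n,S,\delta)\le\widetilde O\big(M^{2/(\alpha-1)}\big).$$
For $S=\alpha/(\alpha-1)$, the upper bound is tight up to logarithmic factors.

Both lower bounds hide a difference in entropy by matching moments, as Fanizza, O'Donnell and Wadhwa [FOW26] and Wang [Wan26] did for a single mixed state. Theorem 7 needs two further ideas. The first is a direct-sum inequality showing that the costs of repairing tiny violations in different blocks add up, even if the repair entangles the blocks. The second is a block with two anticorrelated cuts, where lowering the entropy at one cut raises it at the other, to first order. This block doubles the exponent.

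Three questions remain open. We do not know the exponent for $\alpha\ge2$, or whether it depends on $S$ for $1<\alpha<2$. We also do not know whether polynomial testability for $\alpha>1$ survives when the comparison state must consist of qubits.

Section 2 proves Theorem 4, the upper bound of Theorem 6, and the lower bound of Theorem 5. Section 4 gives the dimension-independent tester, and Section 5 gives the remaining lower bounds.

## 2 The von Neumann area law

### 2.1 An upper bound by covering

For a decreasing probability vector, write $\operatorname{tail}_R(\lambda)=\sum_{i>R}\lambda_i$. By the Eckart–Young theorem, $\operatorname{tail}_R(\lambda^{(k)})$ is the squared Euclidean distance from $|\psi\rangle$ to the vectors of Schmidt rank at most $R$ at cut $k$.

**Lemma 8 (Entropy bounds the tail, cf. [VC06]).** Suppose $H_\alpha(\lambda)\le S$ and $R\ge2$. Then $\operatorname{tail}_R(\lambda)$ is at most $S/\log R$ if $\alpha=1$, and at most $(2^S/R)^{(1-\alpha)/\alpha}$ if $0<\alpha<1$.

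*Proof.* For $i>R$ we have $\lambda_i\le1/R$, which gives the first bound. For the second, let $A=2^{(1-\alpha)S}\ge\sum_i\lambda_i^\alpha$. Then $\lambda_i\le(A/R)^{1/\alpha}$ for $i>R$, so the tail is at most $A\,(A/R)^{(1-\alpha)/\alpha}$. ∎

**Lemma 9 (Truncation [VC06, Lemma 1]).** For every $\psi$ there is $\phi\in\mathsf{MPS}(R)$ on the same sites with $\mathrm D_{\rm tr}(\psi,\phi)^2\le2\sum_k\operatorname{tail}_R(\lambda^{(k)})$.

The next lemma combines a net with a version of the quantum OR argument of [HLM17].

**Lemma 10 (Testing by covering).** Let $\mathcal P$ be a set of $n$-qubit states, each within trace distance $\delta/10$ of an $n$-qubit state in $\mathsf{MPS}(R)$. Then $O(nR^2\log(n/\delta)/\delta^2)$ copies distinguish members of $\mathcal P$ from states $\delta$-far from $\mathcal P$.

*Proof.* A state in $\mathsf{MPS}(R)$ is generated sequentially by $n$ contractions $\mathbb C^R\to\mathbb C^2\otimes\mathbb C^R$. Changing each by $\eta$ in operator norm changes the state by at most $n\eta$. Covering the operator-norm ball therefore splits these states into $\exp(O(nR^2\log(n/\delta)))$ sets of diameter $\delta/20$. Hence $\mathcal P$ has a $\delta/4$-net $\mathcal N\subseteq\mathcal P$ of at most this size.

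For $\phi\in\mathcal N$, consider measuring each of $m$ copies with $\{\phi,\mathbb 1-\phi\}$. Let $P_\phi$ project onto the event that the second outcome occurs at most $m\delta^2/2$ times. By Chernoff's bound, this event has probability $1-e^{-\Omega(m\delta^2)}$ when $\mathrm D_{\rm tr}(\psi,\phi)\le\delta/4$. It has probability $e^{-\Omega(m\delta^2)}$ when $\mathrm D_{\rm tr}(\psi,\phi)\ge\delta$.

The tester accepts on the spectral projector $\Pi$ of $\sum_\phi P_\phi$ for eigenvalues at least $1/100$. A far state is accepted with probability at most $100|\mathcal N|e^{-\Omega(m\delta^2)}$. On the other hand, $\|P_\phi(\mathbb 1-\Pi)\|\le1/10$, so
$$\|\Pi|\psi\rangle^{\otimes m}\|\ge\|P_\phi|\psi\rangle^{\otimes m}\|-\tfrac1{10}\qquad\text{for every }\phi\in\mathcal N.$$
Both requirements hold with $m=O(\log(2|\mathcal N|)/\delta^2)$. ∎

*Proof of the upper bounds in Theorems 4 and 6.* Let $\mathcal P$ be the $n$-qubit states in $\mathsf{AL}_\alpha(S)$. For $\alpha<1$, Lemmas 8 and 9 let us apply Lemma 10 with $R=\lceil2^S(200M)^{\alpha/(1-\alpha)}\rceil$. This gives $O(M^{(1+\alpha)/(1-\alpha)}\log M)$ copies.

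For $\alpha=1$, let $\ell=\lceil15\sqrt{nS}/\delta\rceil$ and treat each run of $\ell$ qubits as one site. Fewer than $n/\ell$ cuts remain. Truncating them to rank $2^\ell$ costs squared distance at most $2nS/\ell^2\le\delta^2/100$. Moving a cut by one qubit at most doubles its rank, so the truncated state lies in $\mathsf{MPS}(4^\ell)$ as a state of $n$ qubits. Lemma 10 gives $2^{O(\sqrt{nS}/\delta)}$ copies. ∎

### 2.2 A matching lower bound

All our hard instances have the following form. A *pair* consists of $2\ell$ consecutive qubits, divided into two halves by its *middle cut*. Let $V\subset(\mathbb C^2)^{\otimes\ell}$ be the span of the nonzero strings, of dimension $d=2^\ell-1$. For a unit vector $|\chi\rangle\in V\otimes V$, write $|\chi^0\rangle=|0^{2\ell}\rangle$ and $|\chi^1\rangle=|\chi\rangle$.

**Definition 11 (Random chains).** Let $\mathcal D$ be a distribution on unit vectors of $V\otimes V$ that is invariant under global phases. A *block* with parameter $\theta$ is a state
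$$\sqrt{1-\theta}\,|\chi^0\rangle+\sqrt\theta\,|\chi^1\rangle\qquad\text{or}\qquad\sum_{s,t\in\{0,1\}}\sqrt{\pi(s,t)}\,|\chi^s\rangle|\tilde\chi^t\rangle,$$
where each bit equals $1$ with probability $\theta$ under the distribution $\pi$. The *random chain* is $|\Phi\rangle=|\varphi_1\rangle\cdots|\varphi_N\rangle|0\cdots0\rangle$. It contains as many blocks of the chosen type as fit in $n$ qubits, and each pair has an independent sample from $\mathcal D$.

A chain obeys an area law exactly when each of its blocks does. Given two distributions, put
$$\Delta_k=\mathrm D_{\rm tr}\big(\mathbf E_{\mathcal D_{\rm yes}}\chi^{\otimes k},\ \mathbf E_{\mathcal D_{\rm no}}\chi^{\otimes k}\big).$$
This quantity is nondecreasing in $k$.

**Lemma 12 (Reduction to one pair).** The two averages of $\Phi^{\otimes m}$ have trace distance at most $2N\,\mathbf E_{k\sim\mathrm{Bin}(m,\theta)}\Delta_k$.

*Proof.* Expand $|\Phi\rangle^{\otimes m}$, and group terms by the number $k_i$ of copies in which the $i$-th pair has exponent $1$. Different patterns of exponents are orthogonal. Each group is therefore $\sqrt{\Pr[\vec k]}\;W_{\vec k}\bigotimes_i|\chi_i\rangle^{\otimes k_i}$, for an isometry $W_{\vec k}$ independent of the $\chi_i$. The random phases remove cross terms between groups. Each $k_i$ has law $\mathrm{Bin}(m,\theta)$, so convexity and subadditivity of trace distance give the bound. ∎

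The next lemma shows that small tails in many blocks make a chain far from all states with smaller tails.

**Lemma 13 (Tails accumulate).** Suppose each block of $\Phi$ has a cut with $\operatorname{tail}_R\ge\tau$, and every cut of $\psi$ has $\operatorname{tail}_R\le\tau/8$. If $\delta\le1/\sqrt2$ and $N\tau\ge8\delta^2$, then $\mathrm D_{\rm tr}(\psi,\Phi)\ge\delta$.

*Proof.* Otherwise $z=\langle\Phi|\psi\rangle$ has $|z|^2>1-\delta^2\ge1/2$. Contracting $|\psi\rangle$ with all factors of $\Phi$ except $\varphi_j$ gives $z|\varphi_j\rangle+|e_j\rangle$, where $e_j\perp\varphi_j$. Bessel's inequality gives $\sum_j\|e_j\|^2<\delta^2$, so some $j$ has $\|e_j\|^2<\tau/8$.

At the given cut of block $j$, the vector $|\psi\rangle$ is within $\sqrt{\tau/8}$ of a vector of Schmidt rank at most $R$. The contraction increases neither this rank nor the distance. Thus $z|\varphi_j\rangle$ is within $\sqrt{\tau/2}$ of such a vector. By Eckart–Young the distance is at least $|z|\sqrt\tau>\sqrt{\tau/2}$, a contradiction. ∎

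*Proof of the lower bound in Theorem 4.* It suffices to prove the statement involving $S'$. Let $X=\sqrt{n/S'}/\delta\ge c^{-1/2}$, and use one-pair blocks with
$$\ell=\lfloor S'X/2\rfloor,\qquad\theta=32S'/\ell,\qquad r=\lfloor2^{S/(2\theta)}\rfloor.$$
For small enough $c$, we have $\ell\ge\max\{2,S'X/4\}$, $N\ge n/(4\ell)$ and $r\le d$. Also $\theta\le128/X$, so the binary entropy $h(\theta)$ is at most $S_0/2$.

For a set $T$ of nonzero strings, let
$$|\chi\rangle=|T|^{-1/2}\sum_{x\in T}e^{i\omega_x}|x\rangle|x\rangle,$$
with independent uniform phases. In $\mathcal D_{\rm yes}$, the set $T$ is uniformly random of size $r$. In $\mathcal D_{\rm no}$, it contains all $d$ strings.

*The yes chains obey the area law.* The entanglement entropy at any cut of a block is at most the Shannon entropy of a computational-basis measurement of the block. This equals $h(\theta)+\theta\log r\le S$.

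*The no chains are far.* Take $R=2^{\ell-1}$. Each middle cut has tail at least $\tau=\theta/2$. By Lemma 8, states in $\mathsf{AL}_1(S')$ have tails at most $S'/(\ell-1)\le\tau/8$. Finally $N\tau\ge4nS'/\ell^2\ge16\delta^2$, so Lemma 13 applies.

*The chains are hard to distinguish.* Averaging $\chi^{\otimes k}$ over phases gives a mixture of fixed orthonormal states, one for each multiset of $k$ strings. The weights are the law of $k$ independent samples from $T$. Conditioned on no repetition, this multiset is a uniform $k$-subset in both ensembles. Hence $\Delta_k\le\binom k2/r$.

By Lemma 12, a tester must satisfy $1/3\le N\theta^2m^2/r$. Since $n/S'=\delta^2X^2$, we have $N\theta^2=O(\delta^2/X)$, which is at most $1$ for small $c$. Therefore $m\ge\sqrt{r/3}=2^{\Omega(SX)}$. ∎

*Proof of the lower bound in Theorem 5.* Repeat the argument with $S'=S$, treating each half of a pair as one site. Take $N=\lfloor n/2\rfloor$ and $\ell=\lfloor SM/2\rfloor$, with $\theta$ and $r$ defined from $\ell$ as before. For large $n$ we again have $h(\theta)\le S/2$, $N\tau\ge8\delta^2$ and $N\theta^2\le1$. Thus $m\ge\sqrt{r/3}=2^{\Omega(M)}$. ∎

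## 3 Preliminaries for Rényi area laws

### 3.1 Weak Schur sampling

Weak Schur sampling on $k$ copies of a state with spectrum $x$ returns a partition $\mu\vdash k$ with probability $\dim(\mu)s_\mu(x)$. Here $s_\mu$ is the Schur function and $\dim(\mu)$ is the dimension of the corresponding irreducible representation of the symmetric group. Call this law $\mathrm{SW}^k(x)$.

Let $\mathcal D_x$ be the distribution obtained from a state of $V\otimes V$ with spectrum $x$ by applying independent Haar-random unitaries to its halves.

**Fact 14 (Known properties).**

1. Weak Schur sampling measurements on the prefixes $\{1,\dots,j\}$ of a chain commute with each other [SW22, Section 4].
2. For $\mathcal D_{\rm yes}=\mathcal D_x$ and $\mathcal D_{\rm no}=\mathcal D_y$, the quantity $\Delta_k$ is the total variation distance between $\mathrm{SW}^k(x)$ and $\mathrm{SW}^k(y)$ [SW22, Section 5].
3. For decreasing $x$ and $\mu\sim\mathrm{SW}^k(x)$, we have $\mathbf E(\mu_i/k-x_i)^2=O(1/k)$ for every $i$, with an absolute constant [OW17, Theorem 1.5].
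4. The number of rows of $\mu\sim\mathrm{SW}^k(x)$ is distributed as the length of the longest strictly decreasing subsequence of $k$ independent samples from $x$ (see [OW15]).

### 3.2 Spectra with matching moments

Wang [Wan26] shows that matching logarithmically many moments forces a nearly quadratic number of copies, using random spectra. We need fixed spectra, because our yes instances will meet the entropy threshold exactly in every block. We therefore give a direct proof of the form we use. For a list $u$, write $p_j(u)=\sum_iu_i^j$.

**Definition 15 (Linked lists).** Lists $u,v$ are *$K$-linked* if there are finite lists $u(t)$, $0\le t\le1$, with entries in $[0,1]$, satisfying the following conditions. Up to zero entries, $u(0)=u$ and $u(1)=v$. Each $p_j(u(t))$ is a polynomial in $t$ of degree at most $j$, and it is constant for $j\le K$. The common value $\sigma$ of $p_1$ is their *mass*.

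**Proposition 16 (Linked lists are hard to distinguish).** Let $u,v$ be $K$-linked with mass $\sigma$, and let $1\le K\le D\le D'$ be integers. Form $x$ by normalizing the list consisting of $D$ copies of $u$ and $D'$ ones. Form $y$ from $v$ in the same way. Then, for $\mathcal D_x$ and $\mathcal D_y$,
$$\Delta_k\le4\sigma D^22^{-K}\qquad\text{whenever }k\le D^2/4096.$$

*Proof.* We use standard identities for symmetric functions [Mac95, Chapter I]. Put $w(\mu)=\dim(\mu)/|\mu|!$, and for a formal series $f=\sum_\mu f_\mu s_\mu$ define $\|f\|=\sum_\mu|f_\mu|w(\mu)$. The map $s_\mu\mapsto w(\mu)$ is a ring homomorphism, and Littlewood–Richardson coefficients are nonnegative. Hence $\|fg\|\le\|f\|\|g\|$. Since $p_j$ is an alternating sum of hook Schur functions, $\|p_j\|=2^{j-1}/j!$.

For a nonnegative list $z$, the Cauchy identity gives
$$\Gamma_z:=e^{-p_1(z)}\sum_\mu s_\mu(z)s_\mu=\exp\Big(-p_1(z)+\sum_{j\ge1}\frac{p_j(z)\,p_j}j\Big).$$
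The coefficient of $s_\mu$, multiplied by $w(\mu)$, is the probability of $\mu$ under $\mathrm{SW}^k(z/p_1(z))$ when $k$ is Poisson with mean $p_1(z)$. In particular $\|\Gamma_z\|=1$. Concatenating lists multiplies their series.

*Step 1: differentiating along the path.* Let $b=D/4096$. Let $z(t)$ be $b$ times the list consisting of $D$ copies of $u(t)$ and $D'$ ones. Let $\Gamma_*$ be the series of the list with $D$ entries equal to $b$. Then $\Gamma_{z(t)}$ is $\Gamma_*$ times a series of norm one, and, coefficient by coefficient,
$$\frac{d}{dt}\Gamma_{z(t)}=\Gamma_{z(t)}\sum_{j>K}\frac{Db^j}{j}\Big(\frac{d}{dt}p_j(u(t))\Big)p_j.$$
The polynomial $p_j(u(t))$ has degree at most $j$ and values in $[0,\sigma]$, so its total variation is at most $j\sigma$. Integrating gives
$$\|\Gamma_{z(1)}-\Gamma_{z(0)}\|\le\sigma D\sum_{j>K}b^j\|p_j\Gamma_*\|.\tag{1}$$

*Step 2: bounding the sum.* By the hook-content formula, the law associated with $\Gamma_*$ is
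$$P(\mu)=e^{-bD}w(\mu)^2\prod_{\square\in\mu}b\,(D+c(\square)),$$
where $c(\square)$ is the column index minus the row index. The Murnaghan–Nakayama rule gives
$$\|p_j\Gamma_*\|\le\sum_{\mu,\mu'}P(\mu)\frac{w(\mu')}{w(\mu)},$$
summed over pairs for which $\mu'/\mu$ is a border strip of size $j$.

First suppose that $j\le D/4$ and $\mu$ has at most $D/4$ rows. Every box of $\mu'$ then has $c(\square)\ge-D/2$, so
$$P(\mu)\frac{w(\mu')}{w(\mu)}\le(bD/2)^{-j/2}\sqrt{P(\mu)P(\mu')}\le(bD/2)^{-j/2}\,\frac{P(\mu)+P(\mu')}2.$$
Among partitions with at most $D$ rows, adding or removing such a strip shifts one element of the set $\{\mu_i+D-i\}_{i\le D}$ by $j$. Each partition thus occurs at most $D$ times in each role. These terms contribute at most $D\sum_{j>K}(2b/D)^{j/2}\le D2^{-K}$ to the sum in (1).

For the other terms, use $\sum_{\mu'}w(\mu')/w(\mu)=\|p_js_\mu\|/w(\mu)\le2^j/j!$. Those with $j>D/4$ contribute at most
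$$\sum_{j>D/4}(2eb/j)^j\le\sum_{j>D/4}2^{-7j}\le2\cdot2^{-D}.$$
Let $q=\lceil D/4\rceil$. By Fact 14(4) and a union bound over subsequences, $\mu\sim P$ has at least $q$ rows with probability at most $(bD)^q/(q!)^2\le2^{-5D/4}$. Such partitions contribute at most $e^{2b}2^{-5D/4}\le2^{-D}$. In total, (1) is at most $4\sigma D^22^{-K}$.

*Step 3: fixing the number of copies.* By Fact 14(2), the left side of (1) is $2\,\mathbf E\Delta_{k'}$, where $k'$ is Poisson with mean at least $bD\ge k$. Since $\Pr[k'\ge k]\ge1/2$, it is at least $\Delta_k$. ∎

We need two pairs of linked lists. Both come from Chebyshev polynomials, a standard source of matching moments. The path used for the second also appears in [Liu26].

**Lemma 17 (Two constructions).** Let $K\ge2$.

1. For every integer $L\ge1$, there are $K$-linked lists of mass $K/2$ such that $u$ has $K$ entries and $v$ has $K+L$ entries, of which $L$ equal $1/(8K^2L)$.
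2. For fixed $1<\alpha<2$, there are $K$-linked lists with $K+1$ entries each such that $\sum_iu_i^\alpha-\sum_iv_i^\alpha=\Omega(K^{-2\alpha})$.

*Proof.* (1) Let $q_0(X)=T_K(2X-1)$. For $z=t/(8K^2L)$, let $q_z$ be the polynomial part of $q_0(X)(1-z/X)^{-L}$, expanded at infinity. Writing $\partial f=(f(X)-f(0))/X$, we have
$$q_z=\sum_{i=0}^K\binom{L+i-1}{i}z^i\,\partial^iq_0.$$
For polynomials of degree at most $K$, the Markov brothers' inequality gives $\|\partial f\|_\infty\le\|f'\|_\infty\le2K^2\|f\|_\infty$ on $[0,1]$. Thus $\|q_z-q_0\|_\infty\le(1-2K^2z)^{-L}-1\le1/3$. So $q_z$ alternates in sign at the $K+1$ extrema of $q_0$, and it has $K$ roots in $(0,1)$.

Let $u(t)$ consist of these roots and $L$ copies of $z$. Since $q_z(X)(1-z/X)^L=q_0(X)+O(1/X)$, its first $K$ elementary symmetric functions do not depend on $t$. For every $i$, the $i$-th is a polynomial in $t$ of degree at most $i$. Newton's identities give the required statements about power sums. The roots of $q_0$ sum to $K/2$.

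(2) Let $u(t)$ be the roots of $T_{K+1}(1-2X)+t$, all of which lie in $[0,1]$. Only the constant coefficient varies, so Newton's identities show that $u=u(0)$ and $v=u(1)$ are $K$-linked. For $1<\alpha<2$, a change of variables gives
$$a^\alpha=c_\alpha\int_0^\infty\big(a/s-\ln(1+a/s)\big)s^{\alpha-1}\,ds,\qquad c_\alpha>0.$$
Summing over the lists,
$$\sum_iu_i^\alpha-\sum_iv_i^\alpha=c_\alpha\int_0^\infty\ln\Big(1+\frac1{T_{K+1}(1+2s)}\Big)s^{\alpha-1}\,ds.$$
The integrand is positive, and $T_{K+1}(1+2s)\le\cosh2$ for $s\le(K+1)^{-2}$. Integrating over this range proves the claim. ∎

## 4 An algorithm for testing Rényi area laws

To test an area law cut by cut, we must be able to repair all cuts simultaneously. Reweighting the Schmidt coefficients at one cut can raise the entropy at another. The following lemma avoids this by using additional local dimensions.

**Lemma 18 (Prescribing all spectra).** Let $\psi$ have spectra $\lambda^{(k)}$, and let $\nu^{(1)},\dots,\nu^{(n-1)}$ be finitely supported probability vectors. There is a state $\phi$, possibly on larger sites, with spectrum $\nu^{(k)}$ at each cut $k$ and
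$$\mathrm D_{\rm tr}(\psi,\phi)^2\le4\sum_k\|\lambda^{(k)}-\nu^{(k)}\|_1.$$

*Proof.* Let $\Lambda_k,\Lambda'_k$ be diagonal matrices with entries $\lambda^{(k)},\nu^{(k)}$, padded with zeros to the same size. Set both equal to $1$ for $k=0,n$. All inverses are taken on supports.

We start from the canonical form of $\psi$ [Vid03]. If $|a_i^k\rangle$ are its left Schmidt vectors at cut $k$, write $|a_j^k\rangle=\sum_{i,s}(A_k^s)_{ij}|a_i^{k-1}\rangle|s\rangle$. The amplitudes of $\psi$ are $A_1^{s_1}\cdots A_n^{s_n}$, and the matrices $T_k^s=A_k^s\Lambda_k^{1/2}$ satisfy
$$\sum_sT_k^sT_k^{s\dagger}=\Lambda_{k-1},\qquad\sum_sT_k^{s\dagger}T_k^s=\Lambda_k.$$

*Step 1: constructing $\phi$.* Put $C_k=\min(\Lambda_k,\Lambda_k')^{1/2}\Lambda_k^{-1/2}$ and $U_k^s=C_{k-1}T_k^sC_k$. Each $C_k$ is a contraction and $C_k\Lambda_kC_k\preceq\Lambda_k'$. Hence
$$E=\Lambda'_{k-1}-\sum_sU_k^sU_k^{s\dagger},\qquad E'=\Lambda'_k-\sum_sU_k^{s\dagger}U_k^s$$
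are positive semidefinite. They have the same trace $t$. If $t>0$, give site $k$ new basis vectors indexed by $(i,j)$, and set $U_k^{(i,j)}=t^{-1/2}E^{1/2}|i\rangle\langle j|E'^{1/2}$. Summing over old and new symbols now gives
$$\sum_sU_k^sU_k^{s\dagger}=\Lambda'_{k-1},\qquad\sum_sU_k^{s\dagger}U_k^s=\Lambda'_k.\tag{2}$$

Let $\phi$ have amplitudes $U_1^{s_1}\Lambda_1'^{-1/2}U_2^{s_2}\cdots\Lambda_{n-1}'^{-1/2}U_n^{s_n}$. At cut $k$, write $\Lambda_k'^{-1/2}=\Lambda_k'^{-1/2}\Lambda_k'^{1/2}\Lambda_k'^{-1/2}$. By induction using (2), the factors on either side of $\Lambda_k'^{1/2}$ define orthonormal families indexed by the support of $\nu^{(k)}$. This is a Schmidt decomposition, so $\phi$ is normalized and has the required spectra.

*Step 2: bounding the distance.* On strings of old symbols, the amplitudes of $\phi$ are $A_1^{s_1}G_1A_2^{s_2}\cdots G_{n-1}A_n^{s_n}$. Here $G_k$ is diagonal, with entries
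$$g_i^k=\Big(\min(\lambda_i^{(k)},\nu_i^{(k)})\big/\max(\lambda_i^{(k)},\nu_i^{(k)})\Big)^{1/2},$$
where $0/0=0$. Let $\widehat G_k=\sum_ig_i^k|a_i^k\rangle\langle a_i^k|\otimes\mathbb 1$. Set $v_n=|\psi\rangle$ and $v_k=\widehat G_kv_{k+1}$. Each step inserts one matrix $G_k$, so $v_1$ is the projection of $|\phi\rangle$ onto the original sites. Furthermore,
$$\epsilon_k:=\langle\psi|\mathbb 1-\widehat G_k|\psi\rangle=\sum_i\lambda_i^{(k)}(1-g_i^k)\le\|\lambda^{(k)}-\nu^{(k)}\|_1.$$

We finish as in the proof of the quantum union bound in [OV22]. Let $z=\operatorname{Re}\langle\psi|\phi\rangle=\operatorname{Re}\langle\psi|v_1\rangle$. Cauchy–Schwarz and $\mathbb 1-\widehat G_k\preceq\mathbb 1-\widehat G_k^2$ give
$$1-z=\sum_k\operatorname{Re}\langle\psi|\mathbb 1-\widehat G_k|v_{k+1}\rangle\le\sum_k\sqrt{\epsilon_k\big(\|v_{k+1}\|^2-\|v_k\|^2\big)}\le\sqrt{\textstyle(1-z^2)\sum_k\epsilon_k}.$$
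Since $1-z^2\le2(1-z)$, it follows that $1-z^2\le4\sum_k\epsilon_k$. ∎

**Definition 19 (The area-law tester).** The tester has parameters $R$ and $\zeta$. It takes $O(\log(nR))$ batches of $O(1/\zeta^2)$ copies, and performs weak Schur sampling at every cut of each batch. Let $\hat\lambda_i^{(k)}$ be the median, over batches, of the normalized length of row $i$ at cut $k$. The tester accepts if every cut $k$ admits a decreasing, finitely supported probability vector $\nu$ with
$$H_\alpha(\nu)\le S\qquad\text{and}\qquad|\nu_i-\hat\lambda_i^{(k)}|\le\zeta\quad\text{for all }i\le R.$$

The measurement is well defined by Fact 14(1).

*Proof of the upper bounds in Theorems 5 and 7.* By Fact 14(3) and a union bound, with probability at least $2/3$ all estimates with $i\le R$ are accurate to within $\zeta$. Assume this event. Every area-law state is then accepted.

Conversely, suppose the tester accepts, and put $\eta=c/M$ for a small constant $c$. We show that each spectrum is within $O(\eta)$ in $\ell_1$ of a vector of entropy at most $S$. Lemma 18 then shows that $\psi$ is not $\delta$-far. Fix a cut, with spectrum $\lambda$ and witness $\nu$, so that $|\lambda_i-\nu_i|\le2\zeta$ for $i\le R$.

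*Case 1: $\alpha\le1$.* Choose $R$ so that Lemma 8 gives $\operatorname{tail}_R(\nu)\le\eta$, and set $\zeta=\eta/R$. The first $R$ entries differ by at most $2\eta$ in total. Thus $\operatorname{tail}_R(\lambda)\le3\eta$ and $\|\lambda-\nu\|_1\le6\eta$. We can take $R=O(M^{\alpha/(1-\alpha)})$ for $\alpha<1$ and $R=2^{O(M)}$ for $\alpha=1$, which gives the stated bounds.

*Case 2: $\alpha>1$.* Write
$$F(\lambda)=\sum_i\lambda_i^\alpha,\qquad F_0=2^{(1-\alpha)S},$$
so the entropy constraint is $F\ge F_0$. Take $R=\lceil\eta^{-1/(\alpha-1)}\rceil$ and $\zeta=\eta R^{-\max(2-\alpha,0)}$. Then $1/\zeta^2=O(M^{2/(\alpha-1)}+M^2)$. We have $\sum_{i>R}\nu_i^\alpha\le R^{1-\alpha}\le\eta$ and $\sum_{i\le R}\nu_i^{\alpha-1}\le R^{\max(2-\alpha,0)}$. By convexity,
$$F(\lambda)\ge\sum_{i\le R}\big(\nu_i^\alpha-2\alpha\zeta\nu_i^{\alpha-1}\big)\ge F_0-(1+2\alpha)\eta.$$

Let $r=\lfloor2^S\rfloor+1$ and $\kappa=F_0-r^{1-\alpha}>0$. For small $c$, we have $F(\lambda)\ge F_0-\kappa/2$. While $F<F_0$, move mass continuously from the smallest nonzero entry to the largest. Throughout this process the support has at least $r$ entries, so the smallest is at most $1/r$. The largest satisfies $\lambda_1^{\alpha-1}\ge F(\lambda)$. Hence $F$ increases at rate at least $\alpha\kappa/2$, and it reaches $F_0$ after $O(\eta)$ mass has moved. ∎

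## 5 Lower bounds for testing Rényi area laws

In both constructions we take $K=\lceil\log^2n\rceil$ and use the distributions $\mathcal D_x,\mathcal D_y$ of Proposition 16. Since $\delta\ge1/n$, the parameters $D$ and $d$ will be $n^{\Theta(1)}$. Thus $K\le D$ and $N=\Theta(n/\log n)$, and
$$N\Delta_k=o(1)\qquad\text{for }k\le D^2/4096.\tag{3}$$

### 5.1 Orders below one

*Proof of the lower bound in Theorem 6.* Put $\gamma=(1-\alpha)/\alpha$, and use one-pair blocks with
$$\theta=\frac{K^4}M,\qquad L=\lceil K^{2+8/\gamma}\rceil,\qquad D=D'=\Big\lceil\frac{\theta^{-1/\gamma}}{K\sqrt L}\Big\rceil.$$
Take $u,v$ from Lemma 17(1). The normalizing sum is $D(1+K/2)\le DK$. Choose the least $\ell$ with $2^\ell>D(K+L+1)$, so that $2^\ell\le4DL$.

*The yes chains obey the area law.* At its middle cut, $\chi$ has rank at most $r=D(K+1)$. At a cut $s$ qubits from the middle, its rank is at most
$$\min(2^sr,2^{\ell-s})\le\sqrt{2^\ell r}\le3D\sqrt{KL}=:r'.$$
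At any cut, the block therefore has rank at most $r'+1$. Its largest eigenvalue is at least $1-\theta$, its squared overlap with $|0^{2\ell}\rangle$. By concavity,
$$\sum_i\lambda_i^\alpha\le1+\theta^\alpha(r')^{1-\alpha}=1+O(K^{-(1-\alpha)/2}).$$
So its entropy is at most $S$ for large $n$.

*The no chains are far.* The middle spectrum of a block contains $DL$ equal entries, each at least $\theta/(8K^3DL)$. For $R=\lfloor DL/2\rfloor$, its tail is therefore at least $\tau=\theta/(16K^3)$. By Lemma 8, area-law states have tails at most
$$(2^S/R)^\gamma=O\big(\theta(K/\sqrt L)^\gamma\big)=O(\theta/K^4)\le\tau/8.$$
Also $N\tau=NK\delta^2/(16n)\ge8\delta^2$ for large $n$. Lemma 13 applies.

*The chains are hard to distinguish.* Let $k_0=D^2/4096$. If $m\theta\le k_0/6$, then $\mathrm{Bin}(m,\theta)$ exceeds $k_0$ with probability at most $2^{-k_0}$. By Lemma 12 and (3), the ensembles then have trace distance $o(1)$. A tester therefore needs
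$$m=\Omega(D^2/\theta)=\widetilde\Omega(M^{1+2/\gamma})=\widetilde\Omega\big(M^{(1+\alpha)/(1-\alpha)}\big).\qquad∎$$

### 5.2 Orders between one and two

For $\alpha>1$, an area law does not force the tails to vanish, so we need a replacement for Lemma 13.

Fix a cut. For a vector with Schmidt decomposition $v=\sum_i\sqrt{\lambda_i}\,|a_i\rangle|b_i\rangle$, not necessarily normalized, define
$$F(v)=\sum_i\lambda_i^\alpha,\qquad v^\sharp=\sum_i\lambda_i^{\alpha-1/2}|a_i\rangle|b_i\rangle.$$
If $\|v\|,\|v+e\|\le1$, then
$$F(v+e)\le F(v)+2\alpha\operatorname{Re}\langle v^\sharp|e\rangle+O(\|e\|^2),\tag{4}$$
with a constant depending only on $\alpha$. Indeed, $F(v)=\frac12\operatorname{Tr}|X|^{2\alpha}$, where $X$ is the Hermitian dilation of the coefficient matrix of $v$. The derivative of $|t|^{2\alpha}$ is Lipschitz on $[-1,1]$. A Lipschitz function of Hermitian matrices has the same Lipschitz constant in Frobenius norm, so the gradient $2\alpha v^\sharp$ is Lipschitz.

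If a state $\varphi$ has two marked cuts, its *slope* is the norm of the component orthogonal to $\varphi$ of the average of the two vectors $\varphi^\sharp$. The slope is at most $1$. It measures how quickly a small perturbation can raise the average of $F$ over the two cuts.

**Proposition 20 (A direct-sum inequality).** For every $\alpha>1$ and $f_0>0$ there are $C,\delta_0>0$ with the following property. Let $|\Phi\rangle=|\varphi_1\rangle\cdots|\varphi_N\rangle|0\cdots0\rangle$. Suppose each $\varphi_j$ has $F=f\ge f_0$ at two marked cuts, and slope at most $\beta\le1$. If $\mathrm D_{\rm tr}(\psi,\Phi)\le\delta\le\delta_0$, then at some cut
$$F(\psi)\le f+C\Big(\frac{\beta\delta}{\sqrt N}+\frac{\delta^2}N\Big).$$

*Proof.* Let $f+g$ be the minimum of $F(\psi)$ over all cuts. For an interval $I$ of blocks, let $\epsilon(I)$ be the least squared trace distance from $\psi$ to a state
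$$|a\rangle\otimes\bigotimes_{j\in I}|\varphi_j\rangle\otimes|b\rangle,$$
where $a,b$ are arbitrary states of the sites on either side. This quantity is monotone in $I$, and $\epsilon(\{1,\dots,N\})\le\delta^2$.

*Step 1: an inequality for one block.* Fix $I$ with $\epsilon:=\epsilon(I)\le2\delta^2$, and fix a state attaining this distance. For $j\in I$, write that state as $|a_j\rangle|\varphi_j\rangle|b_j\rangle$. Let $A_j,B_j$ project the two sides onto $a_j,b_j$, and let $Q_j$ project block $j$ onto $\varphi_j^\perp$. Put
$$e_j=\|A_jQ_j|\psi\rangle\|^2+\|B_jQ_j|\psi\rangle\|^2.$$
The projectors $A_jQ_j$ for $j\in I$ are mutually orthogonal and annihilate the chosen state. The same holds for $B_jQ_j$. Hence $\sum_{j\in I}e_j\le2\epsilon$. We claim that, for a constant $C_1$ depending only on $\alpha$ and $f_0$,
$$g+\tfrac f2\,\epsilon(\{j\})\le C_1\big(\beta\sqrt{e_j}+e_j+\epsilon^2\big).\tag{5}$$

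Let $\kappa=\epsilon(\{j\})\le\epsilon$. It is attained by the leading Schmidt vectors $a,b$ of the contraction $\langle\varphi_j|\psi\rangle$. Let $A,B$ be their projectors. Both $|a\rangle|\varphi_j\rangle|b\rangle$ and $|a_j\rangle|\varphi_j\rangle|b_j\rangle$ are within trace distance $\sqrt\epsilon$ of $\psi$, so
$$\|A-A_j\|,\ \|B-B_j\|\le2\sqrt\epsilon.$$
Put $\xi=Q_j|\psi\rangle$, so that $\|\xi\|^2\le\kappa$. By the choice of $a,b$, we can write
$$|\psi\rangle=\sqrt{1-\kappa}\,|a\rangle|\varphi_j\rangle|b\rangle+z+e,\qquad e=(A+B-AB)\xi,$$
where $Az=Bz=0$ and $\|z\|^2\le\kappa$. The three summands are orthogonal. We have
$$\|e\|\le\|A\xi\|+\|B\xi\|\le2\sqrt{e_j}+4\sqrt{\epsilon\kappa}.$$
The identity $AB=(A-A_j)(B-B_j)+BA_j+(A-A_j)B_j$ also gives
$$\|AB\xi\|\le4\epsilon\sqrt\kappa+2\sqrt{e_j}.$$

Apply (4) to $v=|\psi\rangle-e$ at either marked cut of block $j$. The two summands of $v$ have orthogonal supports on both sides of the cut. Thus
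$$F(v)\le(1-\kappa)f+\kappa^\alpha,\qquad v^\sharp=(1-\kappa)^{\alpha-1/2}|a\rangle|\varphi_j^\sharp\rangle|b\rangle+z^\sharp.$$
The vector $z^\sharp$ is annihilated by $A$ and $B$, so it is orthogonal to $e$. The first summand of $v^\sharp$ pairs only with the component $AB\xi$ of $e$, which lies in the range of $Q_j$. Averaged over the two cuts, the linear term in (4) is therefore at most $2\alpha\beta\|AB\xi\|$. We obtain
$$g\le-f\kappa+\kappa^\alpha+O\big(\beta\sqrt{e_j}+e_j+\epsilon\sqrt\kappa+\epsilon\kappa\big).$$
For small $\delta_0$, the terms $\kappa^\alpha+O(\epsilon\kappa)$ are at most $f\kappa/4$. The term $O(\epsilon\sqrt\kappa)$ is at most $f\kappa/4+O(\epsilon^2)$. This proves (5).

*Step 2: shrinking the interval.* Set $C=12C_1$, and suppose that $g>C(\beta\delta/\sqrt N+\delta^2/N)$. Starting from all $N$ blocks, we construct shorter intervals while maintaining
$$\epsilon(I)/|I|\le2\delta^2/N.\tag{6}$$

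Suppose $|I|\ge2$, and write $\epsilon=\epsilon(I)$. For at least $|I|/3$ choices of $j$, splitting after block $j$ gives intervals $I_1,I_2$ of size at most $3|I|/4$. One of these choices has $e_j\le6\epsilon/|I|\le12\delta^2/N$. By (5) and the assumption on $g$, it has $\epsilon(\{j\})=O(\epsilon^2)$. Thus $\psi$ is within trace distance $O(\epsilon)$ of a state $\psi'$ that is a product across the split.

The corresponding quantities for $\psi'$ satisfy $1-\epsilon'(I)=(1-\epsilon'(I_1))(1-\epsilon'(I_2))$. By the triangle inequality, each of the three differs from its counterpart for $\psi$ by $O(\epsilon^{3/2})$. Therefore
$$\epsilon(I_1)+\epsilon(I_2)\le\epsilon\,\big(1+O(\sqrt\epsilon)\big).$$
We can thus replace $I$ by one of its two parts while multiplying $\epsilon(I)/|I|$ by at most $1+O(\sqrt\epsilon)$.

After $t$ steps, (6) gives $\epsilon(I)\le2\delta^2(3/4)^t$. The product of all these factors is therefore at most $e^{O(\delta)}$, which is at most $2$ for small $\delta_0$. The ratio starts at no more than $\delta^2/N$, so (6) is maintained.

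Eventually $I=\{j\}$, with $\epsilon\le2\delta^2/N$ and $e_j\le4\delta^2/N$. Now (5) gives $g\le6C_1(\beta\delta/\sqrt N+\delta^2/N)$, a contradiction. ∎

*Proof of the lower bounds in Theorem 7.* We choose $\ell$ at the end. Take $u,v$ from Lemma 17(2), with
$$D=\Big\lfloor\frac d{10(K+1)}\Big\rfloor,\qquad D'=d-D(K+1).$$
The normalizing sum lies in $[0.9d,d]$, so all entries of $x$ and $y$ are at most $2^{1-\ell}$. Consequently,
$$F(x)\le2^{(\ell-1)(1-\alpha)}=O(d^{1-\alpha}),\qquad F(x)-F(y)=\Omega(d^{1-\alpha}/K^5).\tag{7}$$

We use two-pair blocks and mark the middle cut of each pair. At either marked cut, the spectrum is $(1-\theta,\theta x)$ in the yes case and $(1-\theta,\theta y)$ in the no case. Recall that $F_0=2^{(1-\alpha)S}$, and let $\theta_0=1-F_0^{1/\alpha}$. By the intermediate value theorem, we can choose $\theta\in[\theta_0,\theta_0+O(d^{1-\alpha})]$ with
$$(1-\theta)^\alpha+\theta^\alpha F(x)=F_0.$$
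For general $S$, let $\pi$ be the product distribution. For $S=\alpha/(\alpha-1)$ we have $\theta_0=1/2$, and we instead take
$$\pi(0,0)=0,\qquad\pi(0,1)=\pi(1,0)=1-\theta,\qquad\pi(1,1)=2\theta-1=O(d^{1-\alpha}).\tag{8}$$

*The yes chains obey the area law.* The marked cuts have $F=F_0$. At the cut between the two pairs, the rank is $1$ for the product distribution. It is at most $2$ under (8), where $S>1$.

Consider any other cut inside a pair. There $\chi$ has rank at most $2^{\ell-1}$, so $F(\chi)\ge2^{(\ell-1)(1-\alpha)}\ge F(x)$. One side of the cut contains an entire half of this pair, and so distinguishes $\chi^0$ from $\chi^1$. The reduced state on the other side is $(1-\theta)\rho_0+\theta\rho_1$, where $\rho_0$ is pure and $\rho_1$ has the spectrum of $\chi$. McCarthy's inequality, $\operatorname{Tr}(P+Q)^\alpha\ge\operatorname{Tr}P^\alpha+\operatorname{Tr}Q^\alpha$ for $P,Q\succeq0$, gives $F\ge F_0$.

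*The no chains are far.* By (7), their marked cuts have $F=f$, where $f\ge F_0/2$ and
$$F_0-f=\Omega(d^{1-\alpha}/K^5).$$
We have $\delta^2/N=O((\log n)/M)$. By Proposition 20 with $f_0=F_0/2$, no area-law state lies within distance $\delta$, provided that
$$\beta\sqrt{\frac{\log n}M}+\frac{\log n}M=o\big(d^{1-\alpha}/K^5\big).\tag{9}$$

For general $S$, use $\beta=1$ and take the largest $\ell$ with $d^{1-\alpha}\ge K^6/\sqrt M$. Then (9) holds and $d=\widetilde\Theta(M^{1/(2\alpha-2)})$.

Under (8) the slope is much smaller. At a marked cut, passing from $\varphi$ to $\varphi^\sharp$ multiplies the terms in which that pair is $|0^{2\ell}\rangle$ by $(1-\theta)^{\alpha-1}$. It sends the remaining terms to a vector of norm $O(d^{1-\alpha})$. Except in the term of weight $\pi(1,1)$, exactly one of the two pairs is $|0^{2\ell}\rangle$. Hence the average of the two vectors $\varphi^\sharp$ is within $O(d^{(1-\alpha)/2})$ of $\frac12(1-\theta)^{\alpha-1}|\varphi\rangle$.

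We may therefore use $\beta=O(d^{(1-\alpha)/2})$. Take the largest $\ell$ with $d^{1-\alpha}\ge K^{11}/M$. Then (9) holds and $d=\widetilde\Theta(M^{1/(\alpha-1)})$.

*The chains are hard to distinguish.* By Lemma 12 and (3), a tester needs $m>D^2/4096=\widetilde\Omega(d^2)$ copies. The two choices of $d$ give the two claimed bounds. ∎
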